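# Robust Learning — All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is *robustly learnable* if each of its images under general recursive operators is learnable in the limit. Bārzdiņš conjectured that such a class must belong to **NUM**, that is, lie inside a recursively enumerable class of recursive functions. Fulk refuted this. We determine exactly above which classes the conjecture is true. Call a class *thick* if one of its images is dense among the $\{0,1\}$-valued functions. Every thick robustly learnable class is in **NUM**. In particular, so is every robustly learnable class that contains the constant functions. Every other robustly learnable class can be enlarged, keeping robustness, so as to escape any given learning type that is closed under decoding and does not contain all of **Ex**. We also derive necessary and sufficient conditions for learning types to be robustly rich.

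## 1 Introduction

Gold [Gol67] showed that the classes in **NUM** can be learned by searching through an enumeration. Classes outside **NUM** are called *rich*. The first rich learnable classes consisted of functions that carry their own programs, and a simple transformation of the data destroys their learnability. Bārzdiņš conjectured that every rich class can be made unlearnable by an effective transformation. Fulk [Ful90] found a counterexample, and more followed [Jai99, JSW01, CJSW04]. These classes are built for the purpose, while natural candidates have turned out not to be robust [SZ99].

Case, Jain, Stephan and Wiehagen [CJSW04] asked where rich robustly learnable classes can occur. They proved that *uniformly* robust learning, in which a learner is computed from the operator, stays within consistent learning, and asked whether this remains true without uniformity. They also asked for general conditions under which a learning type has rich robustly learnable classes.

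Our main result, Theorem 18, is a dichotomy. For a robustly learnable class $\mathcal B$, exactly one of the following holds.

- $\mathcal B$ is thick, and its robustly learnable superclasses are just its superclasses in **NUM**.
- $\mathcal B$ is not thick, and every learning type that is closed under decoding and contains all robustly learnable superclasses of $\mathcal B$ contains the whole of **Ex**.

Closure under decoding is a mild invariance property which the usual types have.

Section 3 proves the first half. It shows that Bārzdiņš' conjecture is true for every class that contains the constant functions, or the functions of finite support, or any nonempty recursively enumerable class without isolated members. So the sparseness of the known counterexamples cannot be avoided. The difficulty is that the operator must be fixed before the learner is known. Our operator lets all learners vote on each bit it transmits, and it uses a learner for the original class to set deadlines.

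Section 4 proves the second half. With $\mathcal B=\emptyset$, it says that every separation of **Ex** from a type closed under decoding holds robustly. Thus no such type properly inside **Ex** bounds robust learning. Consistent learning is one instance.

Section 5 turns to learning types. A type between **NUM** and **Ex** is robustly poor if and only if its robustly learnable classes are closed under union. For types that combine the usual postulates on learners, we give an explicit criterion.

Three earlier results are closest to Section 3. Zeugmann [Zeu86] proved the conjecture for reliable learning and for learning without mind changes. Ott and Stephan [OS02] proved it for classes closed under finite variations, and for hyperrobust learning, where one learner must handle infinitely many images. Corollary 30 of [CJSW04] proves it for uniformly robust classes that take infinitely many values at some argument. Theorem 13 below needs no closure property and no uniformity.

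Several ideas come from earlier work. Forcing mind changes with functions of finite support goes back to the non-union theorem [Bar74, BB75]. Padding with zeros until a learner reacts appears in Theorem 23 of [CJSW04], where the learner is known through the recursion theorem. Section 4 uses learning from a bound on program size [FW79], and the alternative "constant or splitting" for operators, as in [CJSW04]. For a survey of robust learning see [JS03].

## 2 Notation and Preliminaries

We follow [Rog67, CJSW04]. $N$ is the set of natural numbers. $\mathcal T$ and $\mathcal R$ are the classes of total and of recursive functions, and SEG is the set of finite strings over $N$. The subscript $0,1$ restricts values to $\{0,1\}$; such functions and strings are *binary*. $\Lambda$ is the empty string, and $f[n]=f(0)\cdots f(n-1)$. Strings are viewed as partial functions, so $\subseteq$ is the prefix relation. We write $\eta\sim\eta'$ if $\eta$ and $\eta'$ agree wherever both are defined.

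$\varphi$ is an acceptable programming system, and $\mathrm{MinProg}(f)$ is the least program for $f$. The value $\varphi_{p,t}(x)$ is $\varphi_p(x)$ if $x<t$ and the computation takes fewer than $t$ steps, and is undefined otherwise. CONST is the class of constant functions, and $\mathrm{FINSUP}_{0,1}=\{\sigma0^\infty\mid\sigma\in\mathrm{SEG}_{0,1}\}$.

### 2.1 Function Identification

A *machine* is a partial recursive map from SEG to $N$.

**Definition 1** [Gol67] $\mathbf{Ex}(\mathbf M)$ is the set of $f\in\mathcal R$ such that $\mathbf M(f[n])$ converges to a program for $f$. A class is in **Ex** if it is contained in some $\mathbf{Ex}(\mathbf M)$. It is in **NUM** if it is contained in a recursively enumerable class of recursive functions. It is *rich* if it is not in **NUM**.

$\mathbf M$ is *convergent* on $f$ if its conjectures on $f$ converge. It is *defined* on $f$ if every $p_n=\mathbf M(f[n])$ is defined. A machine that is defined on $f$ is called, on $f$,

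- *consistent* if $f[n]\subseteq\varphi_{p_n}$ for all $n$;
- *conforming* if $f[n]\sim\varphi_{p_n}$ for all $n$;
- *Popperian* if every $\varphi_{p_n}$ is total;
- *reliable* if the $p_n$ either diverge or converge to a program for $f$;
- *conservative* if $f[n+1]\subseteq\varphi_{p_n}$ implies $p_{n+1}=p_n$.

**Cons** and **Conf** ask for an **Ex**-learner that is consistent, respectively conforming, on the class learned. The prefix $\mathcal R$ adds that the learner is total. The prefix $\mathcal T$ extends the requirement to all of $\mathcal T$. **Reliable** and **Confident** ask for an **Ex**-learner that is reliable, respectively convergent, on $\mathcal T$. $\mathbf{Ex}_n$ allows at most $n$ mind changes. By [CJSW04, Theorem 10],
$$\mathbf{NUM}\subset\mathcal T\mathbf{Cons}=\mathcal T\mathbf{Conf}\subset\mathbf{Cons}\subset\mathbf{Conf}\subset\mathbf{Ex},\qquad \mathcal T\mathbf{Cons}\subset\mathbf{Reliable}.$$

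### 2.2 Operators

A *general recursive operator* is given by a monotone recursive map $\Theta:\mathrm{SEG}\to\mathrm{SEG}$ such that $\Theta(f)=\bigcup_n\Theta(f[n])$ is total for every $f\in\mathcal T$.

**Definition 2** [Ful90, JSW01, CJSW04] Let $\mathbf I$ be a family of classes. $\mathcal C\in\mathbf{RobustI}$ if $\Theta(\mathcal C)\in\mathbf I$ for every general recursive $\Theta$. The family $\mathbf I$ is *robustly poor* if $\mathbf{RobustI}\subseteq\mathbf{NUM}$, and *robustly rich* otherwise.

"Robustly learnable" refers to **RobustEx**. Since **NUM** is closed under general recursive operators, $\mathbf{NUM}\subseteq\mathbf{RobustEx}$.

**Definition 3** $\mathcal B\subseteq\mathcal R$ is *thick* if there is a general recursive $\Psi$ with binary values such that every binary string is a prefix of a member of $\Psi(\mathcal B)$. Otherwise $\mathcal B$ is *thin*.

Superclasses of thick classes are thick. Finite classes are thin.

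**Definition 4** A *tree* is a recursive map $E:\mathrm{SEG}_{0,1}\to\mathrm{SEG}$ such that, for every $\tau$, the strings $E(\tau0)$ and $E(\tau1)$ extend $E(\tau)$ and $E(\tau0)\not\sim E(\tau1)$. A *coding* is a tree with binary values. For $d\in\mathcal T_{0,1}$, put $E(d)=\bigcup_nE(d[n])$.

For a tree $E$, let $\Delta_E(g)$ be the union of all $\tau$ with $E(\tau)\subseteq g$, continued by zeros if it is finite. Then $\Delta_E$ is a general recursive operator with binary values, and $E(\tau)\subseteq g$ implies $\tau\subseteq\Delta_E(g)$.

### 2.3 Some Useful Propositions

Adding finitely many recursive functions to a class in **Ex** leaves it in **Ex**. We also use the following known facts.

**Proposition 5**

(a) [OSW86] *There is a recursive enumeration $\mathbf M_0,\mathbf M_1,\dots$ of total machines such that every class in* **Ex** *is contained in some $\mathbf{Ex}(\mathbf M_e)$.*

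(b) [FW79; CJSW04, Corollary 22] *Let $\Theta$ be general recursive. From $c$ one can compute a machine that* **Ex**-*identifies $\{\Theta(f)\mid f\in\mathcal R,\ \mathrm{MinProg}(f)\le c\}$.*

By repeating machines, we arrange that $\mathbf M_{\langle a,b\rangle}=\mathbf M_{\langle a,0\rangle}$ for all $a,b$.

Next we recall the code of [CJSW04, Claim 28]. Take an infinite recursive prefix-closed set of binary strings with no infinite recursive branch, in which every string has two successors or none. List its leaves recursively and without repetition as $\lambda_0,\lambda_1,\dots$. Every $g\in\mathcal R_{0,1}$ extends exactly one leaf. Put $\kappa(f)=\lambda_{f(0)}\lambda_{f(1)}\cdots$, and define $\kappa$ on strings in the same way.

**Proposition 6** *If $\mathcal C\in\mathbf{Ex}$, then $\kappa(\mathcal C)\in\mathbf{Ex}$. If $\kappa(\mathcal C)\in\mathbf{NUM}$, then $\mathcal C\in\mathbf{NUM}$.*

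PROOF. For the first statement, parse the data into leaves, run the learner for $\mathcal C$, and encode its conjectures. For the second, truncate the values of an enumeration covering $\kappa(\mathcal C)$ to $\{0,1\}$. Every recursive binary function parses effectively into infinitely many leaves. Decoding therefore gives an enumeration of total functions that covers $\mathcal C$. ■

**Definition 7** A *type* is a family $\mathbf J$ for which there are classes $\mathcal L_0,\mathcal L_1,\ldots\subseteq\mathcal R$ with $\mathbf J=\{\mathcal C\mid(\exists n)[\mathcal C\subseteq\mathcal L_n]\}$. It is *closed under decoding* if $E(\kappa(\mathcal D))\in\mathbf J$ implies $\mathcal D\in\mathbf J$, for every coding $E$ and every $\mathcal D\subseteq\mathcal R$.

Usually $\mathcal L_n$ is the class learned by the $n$-th admissible machine. No effectiveness is assumed.

**Proposition 8** *All types named in Section 2.1 are closed under decoding.*

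PROOF. For **NUM**, apply $\Delta_E$ and Proposition 6.

For the other types let $\Gamma=E\circ\kappa$, and note that $\Gamma(\tau)\sim\Gamma(\tau')$ iff $\tau\sim\tau'$. Choose a recursive $t$ such that $\varphi_{t(p)}$ is the union of all $\tau$ with $\Gamma(\tau)\subseteq\varphi_p$. Given a learner $\mathbf M$ for $\Gamma(\mathcal D)$, put $\mathbf M'(\tau)=t(\mathbf M(\Gamma(\tau)))$, abstaining when $\mathbf M$ does.

Being defined, consistent, conforming, convergent or successful passes from $\mathbf M$ on $\Gamma(f)$ to $\mathbf M'$ on $f$. The number of mind changes does not grow. For reliability, also pad each conjecture with the number of mind changes of $\mathbf M$ along $\Gamma(\tau)$. Then $\mathbf M'$ converges on $f$ only if $\mathbf M$ converges on $\Gamma(f)$. ■

## 3 Robust Learning and Thick Classes

This section shows that thick robustly learnable classes are in **NUM**, see Theorem 13. Most of the work lies in the following lemma.

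**Lemma 9** *For every $\mathcal C\in\mathbf{Ex}$ there is a general recursive $\Theta$ such that, for all $\mathcal C'\subseteq\mathcal C$,*
$$\Theta(\mathcal C')\cup\mathrm{FINSUP}_{0,1}\in\mathbf{Ex}\quad\Longrightarrow\quad\mathcal C'\in\mathbf{NUM}.$$

PROOF. By Proposition 6 we may assume $\mathcal C\subseteq\mathcal R_{0,1}$, and compose with $\kappa$ afterwards. Fix a total machine $\mathbf M$ with $\mathcal C\subseteq\mathbf{Ex}(\mathbf M)$.

The operator will transmit its input bit by bit and write zeros while it waits. A learner that also identifies $\mathrm{FINSUP}_{0,1}$ is thereby forced to predict each bit. Acting on these predictions keeps the waiting times recursively bounded.

*Elections.* Let $\sigma$ be a binary string and $S\subseteq N$ a finite set. The *election* $(\sigma,S)$ runs at the times $t>|\sigma|$. Each $e\in S$ votes at most once, for 0 or for 1. The *ruling* at time $t$ is the vote of the least $e$ that has voted at some time $\le t$. Before the first vote there is no ruling.

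For $b\in\{0,1\}$ and $t>|\sigma|$, let $Z_b^t$ be the set of binary strings $\gamma\supseteq\sigma b$ of length $t$ such that
$$\gamma(u)=0\quad\text{whenever }|\sigma|<u<t\text{ and }b\text{ is not the ruling at time }u.$$
This set depends only on the votes cast before time $t$. A member $e$ that has not yet voted acts as follows at time $t$, where $q=\mathbf M_e(\sigma)$.

(V1) If $\varphi_{q,t}(|\sigma|)$ is defined, then $e$ votes $\min(1,\varphi_q(|\sigma|))$.

(V2) Otherwise, suppose there is a $b$ such that every $\gamma\in Z_b^t$ has a prefix $\gamma'\supseteq\sigma$ with $\mathbf M_e(\gamma')\ne q$. Then $e$ votes $1-b$ for the least such $b$.

The course of the election is computable from $\sigma$ and $S$ alone.

**Claim 10** *If $e\in S$ and $\mathrm{FINSUP}_{0,1}\subseteq\mathbf{Ex}(\mathbf M_e)$, then $e$ eventually votes.*

PROOF. Only finitely many votes are cast. So there are $b$ and $t_0>|\sigma|$ such that $b$ is not the ruling at any time $\ge t_0$. For $t\ge t_0$ we have $Z_b^t=\{\gamma0^{t-t_0}\mid\gamma\in Z_b^{t_0}\}$.

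Suppose that $\mathbf M_e$ keeps the conjecture $q$ from $\sigma$ onwards along one of the finitely many functions $\gamma0^\infty$ with $\gamma\in Z_b^{t_0}$. Then $\varphi_q$ is total, and the condition of (V1) eventually holds. Otherwise the condition of (V2) eventually holds. □

*Transmissions.* Let $x\in\mathcal T_{0,1}$, and let $v:N\to N\cup\{\infty\}$ assign a *deadline* to each bit. The *transmission* of $x$ with deadlines $v$ writes one value $y(t)$ at each time $t=0,1,\dots$. It sends the bits of $x$ in order, at times $r_0<r_1<\cdots$, possibly only finitely many of them. Its rules are as follows.

1. When bit $n$ is sent, the election $(\sigma_n,S_n)$ is opened. Here $\sigma_n=y[r_n]$, and $S_n$ consists of the $e\le n$ that were not expelled before time $r_n$.
2. If $e$ votes $1-x(n)$ in this election at a time $t<v(n)$, then $e$ is *expelled* at time $t$. This does not affect elections already opened.
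3. Bit $n$ is *clear* at a time $t>r_n$ if $t\ge v(n)$, or if the ruling of its election at time $t$ is $x(n)$. A bit may cease to be clear when the ruling changes.
4. If all bits sent before time $t$ are clear at time $t$, then the next bit $n$ is sent: $r_n=t$ and $y(t)=x(n)$. Otherwise $y(t)=0$.

Define
$$v_x(n)=\min\{t\mid\varphi_{\mathbf M(x[s]),t}(n)=x(n)\text{ for some }s\text{ with }n\le s\le t\},$$
where $\min\emptyset=\infty$. Let $\Theta(x)$ be the function written by the transmission of $x$ with deadlines $v_x$. On non-binary inputs, first truncate all values to $\{0,1\}$. The relation $v_x(n)\le t$ is decidable from $x$, so $\Theta$ is general recursive.

Now suppose that $\Theta(\mathcal C')\cup\mathrm{FINSUP}_{0,1}\subseteq\mathbf{Ex}(\mathbf M_{\langle a,0\rangle})$, and let $U=\{\langle a,b\rangle\mid b\in N\}$. Fix $f\in\mathcal C'$, and consider its transmission with deadlines $v=v_f$ and output $y=\Theta(f)$.

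Let $p$ be the final conjecture of $\mathbf M$ on $f$. Since $\varphi_p=f$, all deadlines are finite, and so all bits are sent. Choose $i\in U$ so large that $\mathbf M_i(y[u])$ is one fixed program $q$ for $y$, for all $u\ge i$.

**Claim 11** *The number $i$ is never expelled.*

PROOF. Let $i\in S_n$. Then $|\sigma_n|=r_n\ge n\ge i$, so $\mathbf M_i(\sigma_n)=q$. A vote of $i$ under (V1) is $y(r_n)=f(n)$.

Suppose $i$ votes under (V2) at a time $t<v(n)$. If $r_n<u<t$ and $f(n)$ is not the ruling at time $u$, then bit $n$ is not clear at time $u$, and $y(u)=0$. Hence $y[t]\in Z^t_{f(n)}$. The machine $\mathbf M_i$ makes no mind change between $\sigma_n$ and $y[t]$. So the $b$ in (V2) differs from $f(n)$, and the vote is $f(n)$. □

Thus $i\in S_n$ for all $n\ge i$. By Claim 10, $i$ votes in the $n$-th election, say at time $d_n$. Choose $m\ge i$ so large that

- $\mathbf M(f[s])=p$ for all $s\ge m$, and
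- every $e<i$ that is ever expelled has been expelled before time $r_m$.

For $n\ge m$, the deadline $v(n)$ is the least $t$ for which $\varphi_{p,t}(n)$ is defined.

**Claim 12** *Let $n\ge m$.*

(a) *Bit $n$ is clear at all times $t\ge d_n$.*

(b) *If $\varphi_{p,d_n}(n)$ is defined, it equals $f(n)$. Otherwise the vote of $i$ in the $n$-th election is $f(n)$.*

PROOF. By Claim 11 and the choice of $m$, no $e\le i$ in $S_n$ is ever expelled. So every vote that such an $e$ casts in the $n$-th election before time $v(n)$ equals $f(n)$.

If $d_n\le t<v(n)$, the ruling at time $t$ is one of these votes. This gives (a). If $\varphi_{p,d_n}(n)$ is undefined, then $d_n<v(n)$. This gives (b). □

*An enumeration covering $\mathcal C'$.* Consider all tuples $z=(i,p,\alpha,w)$ with $i\in U$, $p\in N$, $\alpha\in\mathrm{SEG}_{0,1}$, $w\in\mathrm{SEG}$ and $|\alpha|=|w|$. Write $m=|\alpha|$. For $n<m$ put $v^z(n)=w(n)$. For $n\ge m$ let $v^z(n)$ be the least $t$ for which $\varphi_{p,t}(n)$ is defined, or $\infty$ if there is none.

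We define a binary function $\psi_z$ by running its transmission with deadlines $v^z$. The value $\psi_z(n)$ is first needed when bit $n$ is sent. At that moment $\sigma_n$ and $S_n$ are known, and we fix the value as follows.

- If $n<m$, put $\psi_z(n)=\alpha(n)$.
- If $n\ge m$ and $i\in S_n$, simulate the election $(\sigma_n,S_n)$ up to the time $d_n$ at which $i$ votes. This terminates by Claim 10. Put $\psi_z(n)=\min(1,\varphi_{p,d_n}(n))$ if this is defined. Otherwise let $\psi_z(n)$ be the vote of $i$.

We abort if $i\notin S_n$ for some $n\ge m$. We also abort if some bit $n\ge m$ is not clear at a time $t\ge d_n$. On aborting, all remaining values of $\psi_z$ are set to 0.

If the run never aborts, each bit $n$ that is sent is clear from time $w(n)$ or $d_n$ onwards, so all bits are sent. Hence the $\psi_z$ are total and uniformly recursive.

For $f,i,p,m$ as above, take $z=(i,p,f[m],v_f[m])$. Then $v^z=v_f$. By Claim 12 and induction on time, the run for $z$ coincides with the transmission of $f$ and never aborts. So $\psi_z=f$. Therefore $\mathcal C'\in\mathbf{NUM}$. ■

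**Theorem 13** *Every thick robustly learnable class is in* **NUM**.

PROOF. Let $\mathcal C\in\mathbf{RobustEx}$ be thick, as witnessed by $\Psi$. Take $\Theta$ for $\mathcal C$ from Lemma 9. For $b\in\{0,1\}$ put $\mathcal C_b=\{f\in\mathcal C\mid\Psi(f)(0)=b\}$. Define
$$\Xi(x)(k)=\begin{cases}x(2k+2),&\text{if }x(1)=x(3)=\dots=x(2k+1)=1;\\0,&\text{otherwise,}\end{cases}$$
$$\Omega_b(f)=\begin{cases}\Theta(f),&\text{if }\Psi(f)(0)=b;\\ \Xi(\Psi(f)),&\text{otherwise.}\end{cases}$$
These operators are general recursive.

Let $a_0\cdots a_{\ell-1}$ be a binary string. By thickness there is an $f\in\mathcal C$ such that $\Psi(f)$ extends $(1-b)\,1a_0\,1a_1\cdots1a_{\ell-1}\,0$. For this $f$ we have $\Omega_b(f)=a_0\cdots a_{\ell-1}0^\infty$. Consequently
$$\Omega_b(\mathcal C)\supseteq\Theta(\mathcal C_b)\cup\mathrm{FINSUP}_{0,1}.$$
The left side is in **Ex**, so $\mathcal C_b\in\mathbf{NUM}$ by Lemma 9. Hence $\mathcal C=\mathcal C_0\cup\mathcal C_1\in\mathbf{NUM}$. ■

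**Corollary 14** *For every $\mathcal C\subseteq\mathcal R$,*
$$\mathcal C\in\mathbf{NUM}\iff\mathcal C\cup\mathrm{CONST}\in\mathbf{RobustEx}.$$
*The same holds with* CONST *replaced by any nonempty recursively enumerable class without isolated members.*

PROOF. It suffices to see that these classes are thick. For CONST, map $f$ to the $f(0)$-th binary string followed by zeros. In the other case, the prefixes of members form a recursively enumerable set in which every string has two non-conforming extensions. Searching this set yields a tree $E$ inside it, and $\Delta_E$ witnesses thickness. ■

Nonempty classes closed under finite variations are thick as well. So Theorem 13 contains the theorem of [OS02] on such classes.

## 4 Robust Learning and Thin Classes

We now show that thickness is the only obstacle, see Theorem 18. Say that $\Theta$ *splits above* a binary string $\sigma$ if every binary $\beta\supseteq\sigma$ has binary extensions $\beta',\beta''$ with $\Theta(\beta')\not\sim\Theta(\beta'')$. A binary function is *$A$-sparse* if it is zero at all but finitely many arguments outside $A$.

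**Lemma 15** *Let $\mathcal B$ be thin, and let the general recursive operator $\Theta$ split above $\sigma$. Then there is a binary $\sigma'\supseteq\sigma$ such that no member of $\Theta(\mathcal B)$ extends $\Theta(\sigma')$.*

PROOF. Put $\beta_\Lambda=\sigma$. Let $\beta_{\tau0},\beta_{\tau1}$ be the first binary extensions of $\beta_\tau$ found whose images are non-conforming. Then $E(\tau)=\Theta(\beta_\tau)$ is a tree. If every $E(\tau)$ had an extension in $\Theta(\mathcal B)$, then $\Delta_E\circ\Theta$ would show that $\mathcal B$ is thick. ■

The next lemma provides signals that can be sent through $\Theta$ at any time, but that a sparse function sends only finitely often.

**Lemma 16** *Let the general recursive operator $\Theta$ split above $\sigma$, and let $A$ be an infinite recursive set. Then there are an infinite recursive $A'\subseteq A$ and a recursive sequence of strings $\rho_0,\rho_1,\dots$ with the following properties.*

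(a) *For every binary $\beta\supseteq\sigma$ and every $c$, there are $i\ge c$ and a binary $\beta'\supseteq\beta$ with $\rho_i\subseteq\Theta(\beta')$.*

(b) *If $x$ is $A'$-sparse, then $\rho_i\subseteq\Theta(x)$ for only finitely many $i$.*

PROOF. List the binary extensions of $\sigma$ recursively as $\beta_0,\beta_1,\dots$, each occurring infinitely often. Put $a_0=\min A$. Given $a_i$, let
$$G_i=\{\Theta(\delta0^\infty)\mid\delta\in\mathrm{SEG}_{0,1},\ |\delta|=a_i+1\}.$$
This is a finite set of recursive functions.

By repeated splitting, $\beta_i$ has more than $\mathrm{card}(G_i)$ binary extensions with pairwise non-conforming images. So we can find a binary $\beta'\supseteq\beta_i$ such that $\rho_i:=\Theta(\beta')$ is a prefix of no member of $G_i$. Then find $a_{i+1}>a_i$ in $A$ such that
$$\Theta(\delta0^{a_{i+1}-a_i-1})\not\sim\rho_i\quad\text{for all binary }\delta\text{ of length }a_i+1.$$

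Let $A'=\{a_i\mid i\in N\}$. Part (a) holds by construction. If $x$ is $A'$-sparse, then for almost all $i$ it vanishes strictly between $a_i$ and $a_{i+1}$. For these $i$ we have $\Theta(x)\not\sim\rho_i$, which proves (b). ■

**Theorem 17** *Let $\mathcal B$ be thin and robustly learnable. Let $\mathcal D\subseteq\mathcal R_{0,1}$ be in* **Ex**. *Let $\mathcal L_0,\mathcal L_1,\dots$ be classes such that $E(\mathcal D)\not\subseteq\mathcal L_n$ for every coding $E$ and every $n$. Then some robustly learnable $\mathcal C\supseteq\mathcal B$ is contained in no $\mathcal L_n$.*

PROOF. Fix a total $\mathbf M$ with $\mathcal D\subseteq\mathbf{Ex}(\mathbf M)$. List all general recursive operators, non-effectively, as $\Theta^0,\Theta^1,\dots$. We construct binary strings $\Lambda=\sigma_0\subseteq\sigma_1\subseteq\cdots$, infinite recursive sets $N=A_0\supseteq A_1\supseteq\cdots$, and functions $f_n\notin\mathcal L_n$. Stage $n$ has two steps.

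*Step 1.* Suppose that $\Theta^n$ does not split above $\sigma_n$. Choose $\sigma_{n+1}\supseteq\sigma_n$ such that $\Theta^n$ is constant on the total binary extensions of $\sigma_{n+1}$, and put $A_{n+1}=A_n$.

Otherwise call $n$ *active*. Lemma 16, applied to $\Theta^n$, $\sigma_n$ and $A_n$, gives $A_{n+1}$ and strings $\rho_i^n$. Lemma 15 gives $\sigma_{n+1}\supseteq\sigma_n$ such that no member of $\Theta^n(\mathcal B)$ extends $\Theta^n(\sigma_{n+1})$.

*Step 2.* For binary $\beta\supseteq\sigma_{n+1}$ and $c\in N$, let $\mathrm{sig}(\beta,c)$ be the first binary $\beta'\supseteq\beta$ found such that
$$\text{for every active }k\le n\text{ there is an }i\ge c\text{ with }\rho_i^k\subseteq\Theta^k(\beta').$$
Such a string exists by repeated use of Lemma 16(a). Only finitely many operators are involved, so sig is computable.

By the s-m-n theorem there is a recursive function $c$ such that $c(z,p)$ is a program for $E(\varphi_p)$ whenever $z$ is a program for a coding $E$ and $\varphi_p\in\mathcal R_{0,1}$. By the recursion theorem there is a program $z$ for the following map $E$:
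$$E(\Lambda)=\mathrm{sig}(\sigma_{n+1},c(z,\mathbf M(\Lambda))),$$
$$E(\tau b)=\begin{cases}E(\tau)0^jb,&\text{if }\mathbf M(\tau b)=\mathbf M(\tau);\\ \mathrm{sig}(E(\tau)0^jb,\ c(z,\mathbf M(\tau b))),&\text{otherwise.}\end{cases}$$
Here $j$ is least with $|E(\tau)|+j\in A_{n+1}$. The map $E$ is total, and $E(\tau0)$ and $E(\tau1)$ differ at position $|E(\tau)|+j$. So $E$ is a coding. By hypothesis we can choose $d\in\mathcal D$ such that $f_n:=E(d)\notin\mathcal L_n$. This ends stage $n$.

The machine $\mathbf M$ converges on $d$ to a program $p$ for $d$. So sig is used only finitely often along $d$, and its last use has second argument $c(z,p)$, which is a program for $f_n$. Hence:

(i) $f_n$ extends $\sigma_{n+1}$ and is $A_{n+1}$-sparse.

(ii) For every active $k\le n$ there is an $i\ge\mathrm{MinProg}(f_n)$ with $\rho_i^k\subseteq\Theta^k(f_n)$.

Put $\mathcal C=\mathcal B\cup\{f_n\mid n\in N\}$. No $\mathcal L_n$ contains $\mathcal C$. Fix $k$, and let $\mathcal H=\{\Theta^k(f_n)\mid n\ge k\}$. Apart from finitely many functions, $\Theta^k(\mathcal C)$ is $\Theta^k(\mathcal B)\cup\mathcal H$. It remains to learn this union.

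If $k$ is not active, then $\mathcal H$ is a singleton, and we are done.

Suppose $k$ is active, and let $g=\Theta^k(f_n)$ with $n\ge k$. By (i) and Lemma 16(b), only finitely many $\rho_i^k$ are prefixes of $g$. The largest such $i$ can be found in the limit from $g$, and by (ii) it bounds $\mathrm{MinProg}(f_n)$. So $\mathcal H\in\mathbf{Ex}$ by Proposition 5(b). All members of $\mathcal H$ extend $\Theta^k(\sigma_{k+1})$, and no member of $\Theta^k(\mathcal B)$ does. A learner for the union tests this prefix and then runs the appropriate machine. ■

**Theorem 18** *Let $\mathcal B$ be robustly learnable.*

(a) *If $\mathcal B$ is thick, then a class $\mathcal C\supseteq\mathcal B$ is robustly learnable iff $\mathcal C\in\mathbf{NUM}$.*

(b) *If $\mathcal B$ is thin, and $\mathbf J$ is a type closed under decoding with $\mathbf{Ex}\not\subseteq\mathbf J$, then some robustly learnable $\mathcal C\supseteq\mathcal B$ lies outside $\mathbf J$.*

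*In particular, $\mathcal B$ has a rich robustly learnable superclass iff $\mathcal B$ is thin.*

PROOF. Part (a) follows from Theorem 13. For (b), pick $\mathcal D\in\mathbf{Ex}-\mathbf J$. By Proposition 6 and closure under decoding, Theorem 17 applies to $\kappa(\mathcal D)$ and the classes $\mathcal L_n$ that generate $\mathbf J$. For the last statement take $\mathbf J=\mathbf{NUM}$. ■

**Corollary 19** *If $\mathbf J$ is a type closed under decoding, then $\mathbf{RobustEx}\subseteq\mathbf J$ iff $\mathbf{Ex}\subseteq\mathbf J$.*

For example, $\mathbf{RobustEx}\not\subseteq\mathbf{Conf}$, and hence $\mathbf{RobustEx}\not\subseteq\mathbf{Cons}$. So uniformity cannot be dropped from Theorem 23 of [CJSW04].

**Corollary 20** **RobustEx** *is not a type.*

PROOF. Take $\mathcal D_0\in\mathbf{Ex}-\mathbf{NUM}$, and put
$$\mathcal D=\{0f\mid f\in\mathrm{FINSUP}_{0,1}\}\cup\{1\kappa(f)\mid f\in\mathcal D_0\}.$$
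This class is in **Ex**, rich and thick. So it is not robustly learnable. Because of $\Delta_E$, no robustly learnable class contains $E(\mathcal D)$ for any coding $E$. By Theorem 17 with $\mathcal B=\emptyset$, no sequence of robustly learnable classes generates **RobustEx**. ■

The dichotomy also says where in Cantor space a rich robustly learnable class can accumulate.

**Corollary 21** *A closed set $X\subseteq\mathcal T_{0,1}$ lies in the closure of a rich robustly learnable class iff no general recursive operator maps $X$ onto $\mathcal T_{0,1}$.*

PROOF. If an operator maps $X$ onto $\mathcal T_{0,1}$, then by continuity every class whose closure contains $X$ is thick. Theorem 13 applies.

Otherwise list the general recursive operators with binary values as $\Psi_0,\Psi_1,\dots$. Each $\Psi_k(X)$ is a compact proper subset of $\mathcal T_{0,1}$. So there are binary strings $\gamma_k$ and numbers $\ell_0<\ell_1<\cdots$ with $\Psi_k(x[\ell_k])\not\sim\gamma_k$ for all $x\in X$.

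Let $\mathcal B=\{x[\ell_k]0^\infty\mid x\in X,\ k\in N\}$. This class is in **NUM**, and its closure contains $X$. Only finitely many members of $\Psi_k(\mathcal B)$ extend $\gamma_k$, so $\mathcal B$ is thin. Now apply Theorem 18. ■

## 5 Rich and Poor Learning Types

We turn to the problem, raised in [CJSW04], of conditions for a type to be robustly rich. Section 3 yields a necessary condition and, between **NUM** and **Ex**, an exact one.

**Theorem 22** *Let $\mathbf I\subseteq\mathbf{Ex}$.*

(a) *If $\mathbf I$ is robustly rich, then $\mathcal S\cup\mathrm{FINSUP}_{0,1}\notin\mathbf{Ex}$ for some $\mathcal S\in\mathbf I$.*

(b) *If $\mathbf{NUM}\subseteq\mathbf I$, then $\mathbf I$ is robustly poor iff $\mathbf{RobustI}$ is closed under finite unions.*

PROOF. (a) Take a rich $\mathcal C\in\mathbf{RobustI}$, and let $\mathcal S=\Theta(\mathcal C)$ with $\Theta$ from Lemma 9.

(b) If $\mathbf I$ is robustly poor, then $\mathbf{RobustI}=\mathbf{NUM}$, which is closed under finite unions. Conversely, closure under unions gives $\mathcal C\cup\mathrm{CONST}\in\mathbf{RobustEx}$ for every $\mathcal C\in\mathbf{RobustI}$. Apply Corollary 14. ■

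For a sufficient condition, let $h,a\in\mathcal R$. The *self-describing class* $\mathcal{SD}(h,a)$ consists of $h$ and of all recursive $g\ne h$ such that $g=\varphi_{a(s)}$, where $s$ is the first argument at which $g$ and $h$ differ. The following construction is a variant of those in [JSW01] and [CJSW04, Lemma 41].

**Theorem 23** *There is a rich class $\mathcal C$ such that, for every general recursive $\Theta$, the set $\Theta(\mathcal C)-\mathcal{SD}(h,a)$ is finite for some $h,a\in\mathcal R$. Hence a type is robustly rich if it contains $\mathcal{SD}(h,a)\cup\mathcal F$ for all $h,a\in\mathcal R$ and all finite $\mathcal F\subseteq\mathcal R$.*

PROOF. Let $\Theta_0,\Theta_1,\dots$ be an effective list of monotone recursive maps on SEG that represents every general recursive operator [CJSW04, Proposition 13].

Call $\ell$ *sufficient* for $(k,s)$ if $|\Theta_k(\alpha)|>s$ for all binary $\alpha$ of length $\ell$. Take a recursive list of triples $(k_t,s_t,\ell_t)$, with $\ell_t$ sufficient for $(k_t,s_t)$, in which each pair that has a sufficient number occurs exactly once. A binary $\alpha$ *exits at* $(k,s)$ if $\Theta_k(\alpha)$ and $\Theta_k(0^{|\alpha|})$ are both longer than $s$ and first differ at $s$.

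For each $e$ there is a worker, initially idle. Whenever it is started, it begins a new partial function by extending a finite *stem*. A program for this function can be computed from $e$ and the starting stage. Stage $t$ proceeds as follows.

1. Start each idle worker $e\le t$ with counter 0 and stem $0^r$, where $r=\max(\{0\}\cup\{\ell_u\mid u<t\})$.
2. Look for the least $e$ with $k_t\le e\le t$ whose stem conforms with some binary $\alpha$ of length $\ell_t$ that exits at $(k_t,s_t)$. If there is one, replace its stem by the longer of the stem and $\alpha$. Declare its current function the *owner* of $(k_t,s_t)$, and make all workers $e'>e$ idle.
3. Consider each running worker $e$, with stem $\beta$ and counter $j$. If $\varphi_{e,t}(\langle j,|\beta|\rangle)$ is defined, append to $\beta$ a bit different from this value, and increase $j$ by 1.

A function of worker $e$ owns at most one pair $(k,s)$ for each $k\le e$. By induction on $e$, each worker is chosen in step 2, and is made idle, only finitely often. Let $\psi_e$ be its last function, and let $\mathcal C$ consist of those $\psi_e$ that are total.

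If $\varphi_e$ is total, step 3 makes $\psi_e$ total and different from every function $x\mapsto\varphi_e(\langle j,x\rangle)$. So $\mathcal C$ is rich.

Let $\Theta_k$ be general recursive. By König's Lemma every pair $(k,s)$ occurs in the list. Put $h=\Theta_k(0^\infty)$. Let $a(s)$ be a program for the $\Theta_k$-image of the owner of $(k,s)$, or 0 if there is no owner. Ownership is settled at the stage where the pair occurs, so $a$ is recursive.

Let $e\ge k$ and $\psi_e\in\mathcal C$, and suppose that $\Theta_k(\psi_e)$ first differs from $h$ at $s$. Let $(k,s)=(k_t,s_t)$. Then $\psi_e[\ell_t]$ exits at $(k,s)$, so it is not $0^{\ell_t}$. By step 1, $\psi_e$ was therefore begun by stage $t$. Worker $e$ was a candidate in step 2 of stage $t$. No smaller worker was chosen, because $\psi_e$ is never abandoned. So $\psi_e$ owns $(k,s)$. Thus $\Theta_k(\psi_e)\in\mathcal{SD}(h,a)$ for all total $\psi_e$ with $e\ge k$. ■

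The two conditions meet on a large family of types. A *postulate type* asks for an **Ex**-learner with any selection of the properties defined, convergent, conservative, consistent, conforming, Popperian and reliable. Each selected property is required on the class learned, on $\mathcal R$, or on $\mathcal T$.

**Corollary 24** *For a postulate type $\mathbf I$, the following are equivalent.*

(a) *$\mathbf I$ is robustly rich.*

(b) *$\mathcal S\cup\mathrm{FINSUP}_{0,1}\notin\mathbf{Ex}$ for some $\mathcal S\in\mathbf I$.*

(c) *None of the properties consistent, conforming, Popperian and reliable is required on $\mathcal R$ or on $\mathcal T$.*

(d) *$\mathbf I$ contains every union of a self-describing class and a finite class.*

PROOF. Theorem 22(a) gives (a)⇒(b), and Theorem 23 gives (d)⇒(a).

For (b)⇒(c), suppose that (c) fails. A machine that is Popperian on $\mathcal R$ learns only a class in **NUM**. A machine that is consistent or conforming on $\mathcal R$ is so on $\mathcal T$. By the inclusions in Section 2.1, every class in $\mathbf I$ then has a learner that is reliable on $\mathcal R$. Classes with such learners are closed under union [BB75, Min76], and they include $\mathrm{FINSUP}_{0,1}$. So (b) fails.

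For (c)⇒(d), fix a list of programs for the finite class $\mathcal F\cup\{h\}$. On input $\tau$, output the first of them whose function extends $\tau$. If there is none, output $a(s)$, where $s$ is the first argument at which $\tau$ and $h$ differ. This machine is defined, convergent and conservative on $\mathcal T$. It identifies $\mathcal{SD}(h,a)\cup\mathcal F$, and it has the other four properties on that class. ■

The necessary condition of Theorem 22(a) is not sufficient for arbitrary types. The type $\mathbf{Ex}_0$ satisfies it by the non-union theorem [Bar74, BB75], but is robustly poor [Zeu86].

## 6 Conclusion

Bārzdiņš' conjecture holds for all superclasses of a robustly learnable class exactly when that class is thick. Including the constant functions is already enough. Above a thin class, robust learning escapes every type that is closed under decoding and falls short of **Ex**. There is no intermediate case.

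Both halves of the proof use the syntactic convergence of **Ex**-learners. We do not know what replaces the dichotomy for behaviourally correct learning or for teams.
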